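# Why Permuting Makes Finito Twice as Fast: The Exact Rate Without Replacement

Claude

*Autonomous unpublished manuscript*

## Abstract

The Finito method was observed in 2014 to run about twice as fast when the data is permuted before each pass. We prove this and identify the constant. For the recommended step size, under a big data condition with an absolute constant, the worst-case rate on twice differentiable problems is $(2-\sqrt e)^2+O(1/n)\approx0.123$ per pass. On every such problem, permuting is at least $2.09$ times faster than sampling with replacement. For all slightly smaller steps we find the exact rate over the whole class of smooth strongly convex sums. We also show that a fixed order stalls, and that no ordering has a much better worst-case rate than permuting.

## 1 Introduction

Incremental gradient methods for finite sums are usually analysed with independently sampled indices, and usually run with permuted ones. The gap is particularly visible for Finito (Defazio, Caetano & Domke, 2014). Its authors report that permuting before each pass gives speed-ups of up to a factor of two, while reusing one permutation makes the method fail. They leave both observations unexplained.

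Later work has proved linear convergence of Finito and its relatives without replacement. For general smooth strongly convex sums, the published bounds we know require a number of passes that grows with the condition number, however much data there is. Independent sampling needs only a constant number of passes per digit of accuracy.

Even a bound matching independent sampling up to an unspecified constant would not explain a factor of two. For that we need the rate itself, and in this work we compute it. The rate has a closed form, and once the data size exceeds a fixed multiple of the condition number, the condition number drops out of it. The results hold in every dimension and are not restricted to quadratics.

The proof has two parts. We first show that a permuted pass follows a deterministic trajectory, with an error that is small compared with the energy that trajectory dissipates. We then find a sharp Lyapunov function for the trajectory, using a rescaling that turns it into a descent method.

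## 2 Algorithm

The objective is
$$f(w)=\frac1n\sum_{i=1}^nf_i(w),$$
where each $f_i$ is $s$-strongly convex with an $L$-Lipschitz gradient. The minimizer is $w^*$, and $\kappa=L/s$. The step size is $1/(\alpha s)$, and Defazio et al. recommend $\alpha=2$. Their big data condition is $n\ge\beta\kappa$. We use a version that also covers ill-conditioned problems, by allowing a smaller step.

**Step size condition:** For an absolute constant $\beta_0$,
$$\alpha\ge2,\qquad \varepsilon:=\max\Big\{\frac{\kappa}{\alpha n},\frac1n\Big\}\le\frac1{\beta_0}.$$
The big data condition with $\beta=\beta_0$ implies this for every $\alpha\ge2$.

### 2.1 Additional notation

The letter $C$ denotes an absolute constant, which may change between occurrences. For a random vector, $\|X\|_p=(E\|X\|^p)^{1/p}$. The *rate* of a method on a problem is
$$\mathcal R=\limsup_{k\to\infty}\big(E\|w^{(k)}-w^*\|^2\big)^{n/k},$$
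the factor by which a pass reduces the mean squared error. The *speed-up* of one ordering over another is the ratio of their values of $\log\mathcal R$. We define
$$\rho(\alpha)=\frac{\alpha-e^{1-1/\alpha}}{\alpha-1},\qquad\text{so that }\rho(2)=2-\sqrt e.$$

### 2.2 The permuted Finito algorithm

The method keeps a table of points $\phi_i$ and their gradients. All the points start at a common value $\phi^{(0)}$. Step $k$ is:

> 1. Compute $w^{(k)}=\frac1n\sum_i\phi_i-\frac1{\alpha sn}\sum_if_i'(\phi_i)$.
> 2. Take the next index $j$ of the current permutation. A new uniformly random permutation is drawn every $n$ steps.
> 3. Replace $\phi_j$ by $w^{(k)}$ and store its gradient.

Our main result determines the rate of this method.

**Theorem 1.** *Suppose the step size condition holds.*

*(a) If $\alpha\ge2.3$, then for every problem and every $k$,*
$$E\|w^{(k)}-w^*\|^2\le\frac C{s^2}\Big(\rho(\alpha)^2+\frac C{\alpha n}\Big)^{k/n}\|f'(\phi^{(0)})\|^2.$$

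*(b) If $\alpha=2$, the same bound holds with $0.18$ inside the parentheses. If also $f$ is twice differentiable at $w^*$, then*
$$\mathcal R\le(2-\sqrt e)^2+C/n.$$

*(c) The problem $f_i(w)=\frac s2\|w\|^2$, with $\phi^{(0)}\ne0$, has $\mathcal R\ge\rho(\alpha)^2$.*

By (c), neither $\rho(\alpha)^2$ in (a) nor $(2-\sqrt e)^2$ in (b) can be improved. There is no error term of order $\kappa/n$, so these rates are exact as $n\to\infty$ with $n/\kappa$ held fixed. The differentiability assumption covers regularized logistic and least squares regression, the problems on which the speed-up was observed.

## 3 The order of access

The next theorem gives the rates that permuting should be compared with. It is proved in Section 5.

**Theorem 2.** *Suppose the step size condition holds and $w^{(0)}\ne w^*$.*

*(a) With independent uniform sampling, every problem has $\mathcal R\ge(1-1/n)^n$. The worst-case rate lies between $(1-\frac1{\alpha n})^{2n}$ and $e^{-2/\alpha+6\sqrt\varepsilon}$.*

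*(b) With any rule for choosing indices, the problem $f_i=\frac s2\|w\|^2$ has $\mathcal R\ge e^{-2r}$, where $r>0$ solves $(e^r-1)/r=\alpha/(\alpha-1)$.*

*(c) If $n\ge\kappa$ and every pass uses the same permutation, the problem $f_i=\frac L2\|w\|^2$ has $\mathcal R\ge1-C\alpha^2/\kappa^2$. For every $\alpha\ge2$, the worst-case rate of this ordering is at least $1-C\kappa^{-2/3}$.*

At $\alpha=2$, in the big data limit, the worst-case rates on twice differentiable problems are:

| Ordering | Rate per pass |
|---|---|
| One fixed permutation | at least $1-O(\kappa^{-2})$ |
| Independent sampling | $e^{-1}\approx0.368$ |
| A new permutation each pass | $(2-\sqrt e)^2\approx0.123$ |
| Any ordering | at least $0.081$ |

The first bound in Theorem 2(a) holds on each problem separately. Since $-2\log(2-\sqrt e)=2.092\ldots$ and $-\log0.18=1.714\ldots$, taking $\beta_0$ large enough gives the following.

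**Corollary.** *Let $\alpha=2$, $n\ge\beta_0\kappa$ and $w^{(0)}\neq w^*$. The speed-up of permuting over independent sampling is at least $2.09$ on every problem twice differentiable at $w^*$, and at least $1.7$ on every problem.*

For fixed $\alpha\ge2.3$, the speed-up between worst-case rates tends to $-\alpha\log\rho(\alpha)$ as $\varepsilon\to0$. This is about $2.02$ at $\alpha=2.3$, and it tends to $e-1$ for large $\alpha$.

### Where the factor of two comes from

The following picture is informal and is not used in the proofs. The iterate $w$ is the average of the vectors $\phi_i-f_i'(\phi_i)/(\alpha s)$, and each step replaces one of them. With independent sampling, the discarded vector has mean equal to the current $w$. In a permuted pass, it has mean equal to $w$ at the *start* of the pass. Measuring time in passes, the two methods follow
$$\dot w=-\frac{f'(w)}{\alpha s}\qquad\text{and}\qquad\dot w=-\frac{f'(w)}{\alpha s}+\big(w-w(0)\big).$$
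So permuting adds a momentum term that is reset after each pass.

For $f=\frac s2\|w\|^2$, one pass of the second equation multiplies $w$ by $\rho(\alpha)$. In directions of higher curvature, the momentum overshoots the minimizer. The work is to show that overshoot, nonlinearity and noise together cannot produce a slower rate.

## 4 Convergence proof

Throughout, $\varepsilon$ is below a sufficiently small absolute constant. Put $c=1/\alpha$, $\theta=1-c$ and $m=1+\theta/n$. Define
$$h_i(x)=\frac{f_i(w^*+x)-f_i(w^*)-\langle f_i'(w^*),x\rangle}{\alpha s}-\frac c2\|x\|^2,\qquad h=\frac1n\sum_ih_i.$$
These functions are convex and nonnegative, vanish at $0$, and have $\varepsilon n$-Lipschitz gradients. The standard consequences (B1)–(B3) are listed in Appendix A.

The error $w-w^*$ is the average of the vectors
$$p_i=\theta(\phi_i-w^*)-h_i'(\phi_i-w^*).$$
We study one pass, and take expectations over its permutation $\pi_0,\dots,\pi_{n-1}$. Let $x_0,\dots,x_n$ be the errors during the pass. At its start, put $\zeta_i=p_i-x_0$ and $\sigma^2=n^{-2}\sum_i\|\zeta_i\|^2$. Let $\sigma_+^2$ be the same quantity at its end. Then $\sum_i\zeta_i=0$ and
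$$x_{k+1}=mx_k-\frac{x_0+G_k}n,\qquad G_k=h_{\pi_k}'(x_k)+\zeta_{\pi_k}.\tag{1}$$
The *mean pass* is the deterministic sequence
$$y_0=x_0,\qquad y_{k+1}=my_k-\frac{x_0+g_k}n,\qquad g_k=h'(y_k).\tag{2}$$

When $h=0$, its solution is $y_k=q_kx_0$, where
$$q_k=\frac{1-cm^k}\theta,\qquad mq_k=q_{k+1}+\frac1n,\qquad q_k-q_{k+1}=\frac{cm^k}n.$$
The continuous version of this sequence is $q(t)=1-c\int_0^te^{\theta u}du$. It increases with $\alpha$ for each $t\in[0,1]$, and $q(1)=\rho(\alpha)$. Also $0\le q_k-q(k/n)\le Cc/n$. We write $\rho_n=q_n$, so $\frac13<\rho_n\le q_k\le1$.

Finally, put
$$\ell_k=Eh_{\pi_k}(x_k),\quad\bar\ell=\frac1n\sum_{k<n}\ell_k,\quad D=\frac1n\sum_{k<n}h(y_k),\quad\nu=\sigma^2+\varepsilon(\bar\ell+D).$$
By (B1),
$$\frac1{n^2}\sum_{k<n}\big(E\|G_k\|^2+\|g_k\|^2\big)\le C\nu.\tag{3}$$

We begin with four lemmas. The first uses the exchange coupling of Nagaraj et al. (2019).

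**Lemma 1 (Bias).** *For each $k<n$,*
$$|E\langle\zeta_{\pi_k},x_k\rangle|\le C\nu,\qquad Eh(x_k)\le(1+\varepsilon)\ell_k+C\nu.$$

*Proof.* Let $x_k^l$ be the $k$th iterate after exchanging positions $l$ and $k$ of the permutation. The pairs $(x_k,\pi_l)$ and $(x_k^l,\pi_k)$ have the same law. If $l\ge k$, then $x_k^l=x_k$.

If $l<k$, the two runs separate at step $l$ by $(G_l-G_l')/n$, where $G_l'$ has the same law as $G_l$. They then apply the same maps until they reach their $k$th iterates. By (B3) and $m^n\le e$, we have $E\|x_k-x_k^l\|^2\le4e^2E\|G_l\|^2/n^2$. Hence (3) gives
$$\frac1n\sum_lE\|x_k-x_k^l\|^2\le\frac{C\nu}n.$$

Averaging over $l$, we have
$$0=\frac1n\sum_lE\langle\zeta_{\pi_k},x_k^l\rangle,\qquad Eh(x_k)=\frac1n\sum_lEh_{\pi_k}(x_k^l).$$
The first claim follows from Cauchy–Schwarz and $E\|\zeta_{\pi_k}\|^2=n\sigma^2$. The second follows from (B2). ∎

**Lemma 2 (Tracking).** *The differences $e_k=x_k-y_k$ satisfy $E\|e_k\|^2\le C\nu$ for all $k\le n$.*

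*Proof.* Since $y_k$ is deterministic, convexity gives
$$E\langle h_{\pi_k}'(x_k),e_k\rangle\ge\ell_k-h(y_k),\qquad E\langle g_k,e_k\rangle\le Eh(x_k)-h(y_k).$$
With Lemma 1, these imply $E\langle G_k-g_k,e_k\rangle\ge-\varepsilon\ell_k-C\nu$. Subtracting (2) from (1) and squaring,
$$E\|e_{k+1}\|^2\le m^2E\|e_k\|^2+\frac Cn(\varepsilon\ell_k+\nu)+\frac1{n^2}E\|G_k-g_k\|^2.$$
Now unroll from $e_0=0$ and use (3). ∎

The next two lemmas are proved in Appendix B.

**Lemma 3 (Moments).** *We have*
$$\max_k\big(\|x_k\|_4^2+\|y_k\|^2\big)+\bar\ell+D+\varepsilon^{-1}\|\sigma_+\|_4^2\le C(\|x_0\|^2+\sigma^2).$$

**Lemma 4 (Change in distance).** *With $v_k=q_kx_0-x_k$,*
$$\frac{\|x_n\|^2-\rho_n^2\|x_0\|^2}{\rho_n}=\sum_{k=1}^n\frac{m^{n-1-k}\|v_k\|^2}{nq_kq_{k-1}}-\sum_{k=0}^{n-1}\frac{m^{n-1-k}}{q_k}\Big(\frac2n\langle G_k,x_k\rangle-\frac{\|G_k\|^2}{mn^2}\Big).$$

### Main proof

Our Lyapunov function has three terms:
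$$T=\|x_0\|^2+M(x_0)+A\sigma^2.$$
Here $A\ge1$ is a constant, and $M$ is a nonnegative function chosen below. We write $T^+$ for the value after the pass.

It is convenient to rescale the mean pass by $q_k$. For an index $k_0$, define
$$z_k=x_0-\frac{y_k}{q_k},\qquad H_k=\frac{h(y_k)}{q_k},$$
$$Q=\frac1n\sum_{k=0}^{n-1}m^{n-1-k}\big(\|z_k\|^2-2H_k\mathbf 1_{k\ge k_0}\big),$$
$$S=D+\frac1n\sum_{k=k_0}^{n-1}\|g_k\|^2+\max_{k\le n}\|z_k\|^2+M(y_n).$$
The following theorem reduces the analysis to a deterministic inequality. The margin $\delta S$ in that inequality absorbs the sampling error, which is why $\kappa/n$ does not appear in the rate.

**Theorem 3.** *Fix $\delta\in(0,1]$ and $\Lambda\ge1$. Let $A$ be sufficiently large in terms of $\delta,\Lambda$, and let $\varepsilon$ be sufficiently small in terms of $\delta,\Lambda,A$. Suppose that $\sqrt M$ is $\Lambda$-Lipschitz, and that for some $k_0$, $r\ge\rho_n^2$ and $\xi\ge0$,*
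$$\rho_nQ+M(y_n)\le rM(x_0)-\delta S+\xi.\tag{4}$$
*Then*
$$ET^+\le\big(r+CAc^2/n\big)T+\xi.$$

*Proof.* Let $\eta\in[\varepsilon,\frac12]$. We bound the three terms of $T^+$ in turn.

For the first term we use Lemma 4. Since $v_k/q_k=z_k-e_k/q_k$ and $q_{k-1}\ge q_k$, Lemma 2 gives
$$\frac{E\|v_k\|^2}{q_kq_{k-1}}\le\|z_k\|^2+\eta S+C\nu/\eta.$$
By (B1) and Lemma 1, $E\langle G_k,x_k\rangle\ge\ell_k-C\nu$. By convexity and Lemmas 1 and 2,
$$(1+\varepsilon)\ell_k\ge Eh(x_k)-C\nu\ge h(y_k)-C\|g_k\|\sqrt\nu-C\nu.$$
For $k\ge k_0$ we insert this into $\ell_k\ge\eta\ell_k+(1-2\eta)(1+\varepsilon)\ell_k$. For $k<k_0$ we use only $\ell_k\ge\eta\ell_k$. The gradient terms sum to at most $C\sqrt{S\nu}\le C(\eta S+\nu/\eta)$, and $\|z_n\|^2/n\le\eta S$. Together with (3), this gives
$$E\|x_n\|^2\le\rho_n^2\|x_0\|^2+\rho_nQ-\tfrac\eta2\bar\ell+C\eta S+C\nu/\eta.$$

For the second term, the Lipschitz condition and Lemma 2 give
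$$EM(x_n)\le M(y_n)+\eta S+C\Lambda^2\nu/\eta.$$

For the third term, the new table vectors are $\theta x_k-h_{\pi_k}'(x_k)$. Their variance is at most their mean squared distance from $\theta x_0$. Also $\|x_k-x_0\|\le Cc\|x_0\|+\|z_k\|+\|e_k\|$. Using (B1) and $1/n\le\varepsilon$,
$$E\sigma_+^2\le\frac{Cc^2}n\|x_0\|^2+C\varepsilon(\bar\ell+S+\sigma^2).$$

We add the three bounds, apply (4), and take $\eta$ to be a small multiple of $\delta$. With $B=C\Lambda^2/\eta$,
$$\begin{aligned}ET^+\le{}&\big(\rho_n^2+CAc^2/n\big)\|x_0\|^2+rM(x_0)+B\sigma^2+\xi\\&-\tfrac\delta2S-\tfrac\eta2\bar\ell+(B+CA)\varepsilon(\bar\ell+S+\sigma^2).\end{aligned}$$
Take $A\ge20B$. For small $\varepsilon$, the coefficients of $S$ and $\bar\ell$ are negative, and that of $\sigma^2$ is at most $A/9\le rA$. ∎

We now establish (4) for arbitrary convex $h$. For $a\in[0,1]$, define
$$J(\alpha,a)=\int_0^1\frac{(1+a)\,dt}{q(t)\,(q(1-t)+a)}.$$

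**Theorem 4.** *Suppose $J(\alpha,a)\le1.98$. There are absolute constants $\delta,\Lambda$ and a function $M$, with $M(0)=0$ and $\sqrt M$ being $\Lambda$-Lipschitz, such that for every $x_0$, inequality (4) holds for some $k_0$ with*
$$\xi=0,\qquad r=\rho_n\frac{\rho_n+a}{1+a}.$$

*Proof.* Let $\tau>0$ be a small absolute constant, fixed at the end, and assume $\varepsilon\le\tau$. The constants $C$ in this proof do not depend on $\tau$. We take $M$ to be a multiple of the Moreau envelope
$$\widetilde h(x)=\min_u\big\{h(u)+\|x-u\|^2/\tau^2\big\}.$$
Its square root is an infimum of $(1/\tau)$-Lipschitz functions, so it is $(1/\tau)$-Lipschitz. Put $M_0=\widetilde h(x_0)$.

*The rescaled pass is a descent method.* Let $\psi_k(u)=h(q_ku)/q_k$. Since $h$ is convex, $h(0)=0$ and $q_k$ decreases, we have $\psi_{k+1}\le\psi_k\le h$. The function $\psi_k$ has an $\varepsilon n$-Lipschitz gradient. At $x_0-z_k$, its value is $H_k$ and its gradient is $g_k$. With $d_k=z_{k+1}-z_k$, recursion (2) becomes
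$$g_k=nq_{k+1}d_k-z_k.\tag{5}$$
Smoothness gives
$$H_{k+1}\le H_k-\langle g_k,d_k\rangle+\tfrac{\varepsilon n}2\|d_k\|^2.\tag{6}$$
Since $2\langle z_k,d_k\rangle\le\|z_{k+1}\|^2-\|z_k\|^2$, the energy $P_k=H_k-\frac12\|z_k\|^2$ satisfies
$$P_k-P_{k+1}\ge n\big(q_{k+1}-\tfrac\varepsilon2\big)\|d_k\|^2\ge0.\tag{7}$$

*Choice of $k_0$.* Let $x_0-\hat z$ attain the minimum defining $M_0$. Then $\|\hat z\|^2\le\tau^2M_0$ and $\psi_k(x_0-\hat z)\le M_0$. Convexity gives $H_k\le M_0+\langle g_k,\hat z-z_k\rangle$. Combining this with (5), (6) and $\varepsilon\le q_{k+1}$,
$$\frac{H_{k+1}-M_0-\langle z_k,z_{k+1}-\hat z\rangle}{nq_{k+1}}\le\frac{\|z_k-\hat z\|^2-\|z_{k+1}-\hat z\|^2}2.\tag{8}$$
Let $k_1=\lceil\tau n\rceil$ and $Y=\max_{k\le k_1}\|z_k-\hat z\|$. Since $z_0=0$, the inner product in (8) is at most $2Y^2$ for $k<k_1$. Over this range, the weights $1/(nq_{k+1})$ sum to between $\tau$ and $6\tau$.

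Partial sums of (8) give $Y^2\le\tau^2M_0+12\tau(M_0+2Y^2)$, so $Y^2\le C\tau M_0$. The full sum then shows that a weighted average of $H_1,\dots,H_{k_1}$ is at most $(1+C\tau)M_0$. Also $H_0/n\le CM_0$ by (B2). We can therefore choose $k_0\le k_1$ such that
$$H_{k_0}\le(1+C\tau)M_0,\qquad\max_{k\le k_0}\|z_k\|^2\le C\tau M_0,\qquad\frac1n\sum_{k\le k_0}H_k\le CM_0.\tag{9}$$

*Dissipation pays for the overshoot.* We weight the energy by the sequence $q_k$ run backwards. Put
$$b_k=q_{n-k}+a,\qquad W=\sum_{k=k_0}^{n-1}b_{k+1}(P_k-P_{k+1}).$$
For $k\ge k_0$, Cauchy–Schwarz and (7) give
$$b_n\|z_k-z_{k_0}\|^2\le W\sum_{l=1}^n\frac{b_n}{nb_l(q_l-\varepsilon/2)}\le(J+C\varepsilon)W\le1.99W.$$
By (9) and Young's inequality, with $\delta_1=10^{-3}$,
$$\tfrac12b_n\max_k\|z_k\|^2\le(1-\delta_1)W+C\tau M_0.\tag{10}$$

The increments $b_{k+1}-b_k=cm^{n-1-k}/n$ are $c$ times the weights in $Q$. Summation by parts gives
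$$-\frac cn\sum_{k=k_0}^{n-1}m^{n-1-k}P_k+b_nP_n=b_{k_0}P_{k_0}-W.$$
Using (9), (10) and $b_{k_0}\le b_0+C\tau$, we obtain
$$\tfrac c2Q+b_nH_n\le b_0H_{k_0}-\delta_1W+C\tau M_0.\tag{11}$$

*The margin.* Since $b_k\ge\frac13$, we have $P_k\ge P_{k_0}-3W$ for $k\ge k_0$. The weights $m^{n-1-k}/n$ over this range sum to between $\frac12$ and $3$. Hence
$$\tfrac12Q\le-\tfrac12H_{k_0}+9W+C\tau M_0.$$
Add $\mu=\delta_1/18$ times this to (11), and then bound $H_{k_0}$ by (9). For $\tau$ small enough,
$$\frac{c+\mu}2Q+b_nH_n\le b_0M_0-\frac\mu4(M_0+W).\tag{12}$$

Set $M=\frac{2b_n}{c+\mu}\widetilde h$, and multiply (12) by $2\rho_n/(c+\mu)$. Since $\widetilde h(y_n)\le h(y_n)=\rho_nH_n$, this proves (4) with $r=\rho_nb_0/b_n$, provided that $S\le C(M_0+W)$.

To check this last bound, (10) controls the $z_k$, and (5) and (7) then control the gradient term. For $k\ge k_0$, (7) gives $H_k\le H_{k_0}+\frac12\|z_k\|^2$. Together with (9), this controls $D$ and $M(y_n)$. ∎

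With $a=0$ this is the sharp factor $r=\rho_n^2$. At $\alpha=2$ we have $J(2,0)\approx2.2$, so a separate argument is needed.

**Theorem 5.** *Let $\alpha=2$ and $h(x)=\frac12\langle x,\mathsf Hx\rangle$ with $0\preceq\mathsf H\preceq\varepsilon nI$. There are absolute constants $\delta,\Lambda$ such that (4) holds for every $x_0$ with*
$$M(x)=\Lambda^2\langle x,\min(\mathsf H,1)x\rangle,\qquad k_0=\lceil n/2\rceil,\qquad r=\rho_n^2,\qquad\xi=0.$$
*Here the minimum is applied to each eigenvalue.*

*Proof.* Over the eigenspaces of $\mathsf H$, the quantities $Q$ and $M$ are additive and $S$ is subadditive. So we may assume that $\mathsf H=\lambda$ is a scalar and $x_0=1$. With $t=\lambda-\frac12$,
$$y_k=(1-t/n)^k-\frac{1-(1-t/n)^k}t,\qquad q_k-y_k=\frac\lambda n\sum_{l<k}m^{k-1-l}y_l,$$
where the first formula is extended continuously to $t=0$. For $\lambda\le1$, these give $|y_k|\le C$ and $|z_k|\le C\lambda$. For $\lambda\ge1$, they give $|y_k|\le e^{-tk/n}+1/t$. In both cases
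$$S\le C\Lambda^2\min(\lambda,1),\qquad Q\le C.$$

Choose an absolute $\lambda_0\in(0,\frac12)$ so small that $\lambda\le\lambda_0$ implies $y_k\ge\frac14$ for all $k$, and $Q\le C\lambda^2-\lambda/40\le-\lambda/50$. For such $\lambda$ we have $0\le y_n\le\rho_n$, so $M(y_n)\le\rho_n^2M(1)$.

For $\lambda\ge\lambda_0$, we use that $y_n=F(t)+O(1/n)$ uniformly in $t\in[-\frac12,n]$, where
$$F(t)=\frac{(1+t)e^{-t}-1}t=-t\int_0^1ue^{-tu}du.\tag{13}$$
On $[-\frac12,0]$, this function decreases strictly from $2-\sqrt e$ to $0$. For $t>0$ it is negative, and it tends to $0$ at infinity. Its minimizer satisfies $e^t=1+t+t^2$, and there
$$|F(t)|=\frac t{1+t+t^2}\le\frac13<2-\sqrt e.$$
Thus $\rho_n^2-y_n^2$ is at least a positive absolute constant for $\lambda\ge\lambda_0$. Taking $\Lambda$ large makes $\rho_nQ+M(y_n)-\rho_n^2M(1)\le-1$ on this range. A small $\delta$ now gives (4) on both ranges. ∎

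*Proof of Theorem 1(a) and (b).* Appendix C shows that $J(\alpha,0)<1.98$ for $\alpha\ge2.3$, and that $J(2,0.3)<1.98$. In the first case, Theorems 3 and 4 give
$$ET^+\le\big(\rho(\alpha)^2+Cc/n\big)T.$$
In the second case, $r=0.1759\ldots+O(1/n)$, so $ET^+\le0.18\,T$.

Initially, strong convexity gives $\|x_0\|\le2\|f'(\phi^{(0)})\|/s$. With (B1), it also gives
$$\sigma^2\le2\varepsilon h(\phi^{(0)}-w^*)\le\|f'(\phi^{(0)})\|^2/s^2.$$
Since $M(x)\le\Lambda^2\|x\|^2$, the initial value of $T$ is at most $C\|f'(\phi^{(0)})\|^2/s^2$. We iterate over passes, and use Lemma 3 within the last pass. This proves (a) and the first claim of (b).

For the second claim we need a third moment bound. Keep the function $T$ just used for $\alpha=2$, and let $u=(\|y_n\|^2+M(y_n))^{1/2}$. Then
$$|\sqrt{T^+}-u|\le(1+\Lambda)\|e_n\|+\sqrt A\,\sigma_+.$$
Lemmas 2 and 3 give $\|e_n\|_2^2\le C(A^{-1}+\varepsilon)T$ and $\|e_n\|_4^2\le CT$. Using $\|e_n\|_3\le\|e_n\|_2^{1/3}\|e_n\|_4^{2/3}$, we get
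$$\|\sqrt{T^+}-u\|_3\le C\big((A^{-1}+\varepsilon)^{1/6}+\sqrt{A\varepsilon}\big)\sqrt T\le0.01\sqrt T,$$
when $A$ is chosen large and then $\varepsilon$ small. As $u$ is deterministic,
$$\|\sqrt{T^+}\|_3\le\|\sqrt{T^+}\|_2+0.02\sqrt T\le0.45\sqrt T.$$
Therefore $E\|w^{(Kn)}-w^*\|^3=O(0.1^K)$ after $K$ passes.

Now suppose that $f$ is twice differentiable at $w^*$, and put $\mathsf H=h''(0)$. Let $\widehat T$ be the Lyapunov function built from the $M$ of Theorem 5. For the fixed problem, the terms in (4) differ from those of the quadratic model by $o(\|x_0\|^2)$ as $x_0\to0$, and by $O(\|x_0\|^2)$ everywhere. So for any $\chi>0$, inequality (4) holds with $r=\rho_n^2$ and
$$\xi=\chi\|x_0\|^2+C_\chi\|x_0\|^3,$$
where $C_\chi$ depends on the problem. Theorem 3 gives
$$E\widehat T_{K+1}\le(\rho_n^2+C/n+\chi)E\widehat T_K+O(0.1^K).$$
Since $0.1<\rho_n^2$, this and Lemma 3 imply $\mathcal R\le\rho_n^2+C/n+\chi$. Finally let $\chi\to0$. ∎

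## 5 Lower bounds and other orderings

### 5.1 Permuted passes

*Proof of Theorem 1(c).* Here $h_i=0$. Since $E\zeta_{\pi_k}=0$, recursion (1) gives $Ex_n=\rho_nx_0$. By Jensen's inequality, $E\|w^{(Kn)}\|^2\ge\rho_n^{2K}\|w^{(0)}\|^2$. Also $\rho_n\ge\rho(\alpha)$ and $w^{(0)}=\theta\phi^{(0)}\ne0$. ∎

The same argument limits the gain from a larger step. Let $1\le\alpha\le2$ and $\kappa\ge6$, and take identical quadratics of curvature $2.8\alpha s$. Each pass multiplies the mean by $F(1.8)+O(1/n)$, with $F$ as in (13). Hence $\mathcal R\ge0.089-O(1/n)$. For large $n$, reducing $\alpha$ from $2$ towards $1$ can therefore improve the worst-case speed on twice differentiable problems by at most 16%. Defazio et al. report no gain from this change.

### 5.2 Independent sampling

*Proof of Theorem 2(a).* Since $w^{(0)}\ne w^*$, some initial $p_i$ is nonzero, say $p_1$. Consider the event that the first $k$ indices avoid $1$ and the next $n-1$ are $2,\dots,n$. It has probability $(1-1/n)^kn^{1-n}$. On this event, writing $x^{(l)}=w^{(l)}-w^*$,
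$$p_1=nx^{(k+n-1)}-\sum_{i=2}^n\big(\theta x^{(k+i-2)}-h_i'(x^{(k+i-2)})\big).$$
So one of these $n$ errors has norm at least a positive constant independent of $k$. This gives $\mathcal R\ge(1-1/n)^n$.

For $f_i=\frac s2\|w\|^2$, each step multiplies the mean by $1-c/n$. This gives the lower bound on the worst-case rate.

For the upper bound, let $x$ be the current error and $U=n^{-2}\sum_i\|p_i\|^2$. By (B1), the new table vector has second moment at most $N=2\|x\|^2+4\varepsilon nh(x)$. One step gives
$$E\|x^+\|^2\le\Big(1-\frac{2c}n\Big)\|x\|^2-\frac{2h(x)}n+\frac{2N}{n^2}+\frac{2U}n,\qquad EU^+\le\Big(1-\frac1n\Big)U+\frac N{n^2}.$$
Since $2c\le1$ and $1/n\le\varepsilon$, the expectation of $\|x\|^2+U/\sqrt\varepsilon$ is multiplied by at most $1-(2c-6\sqrt\varepsilon)/n$ at each step. ∎

### 5.3 Arbitrary and fixed orderings

In both remaining proofs we may work in one dimension, with $\phi^{(0)}=1$. We set $w^{(l)}=1$ for $l<0$.

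*Proof of Theorem 2(b).* We claim that $w^{(l)}\ge e^{-r(l+n)/n}$ for all $l\ge-n$. This is clear for $l<0$. For $k\ge0$, the iterate $w^{(k)}$ is $\theta$ times an average of iterates from $n$ distinct earlier times. By induction,
$$w^{(k)}\ge e^{-r(k+n)/n}\,\frac\theta n\sum_{i=1}^ne^{ri/n}\ge e^{-r(k+n)/n}\,\theta\,\frac{e^r-1}r=e^{-r(k+n)/n}.\qquad∎$$

*Proof of Theorem 2(c).* Let $t=\kappa/\alpha-1\le n$. We may assume that $t$ is large, since otherwise the first claim is trivial. The iterates satisfy
$$w^{(k)}=-\frac tn\sum_{l=1}^nw^{(k-l)}.$$
Their successive differences satisfy the same recurrence, started from a single nonzero impulse. So $\mathcal R\ge|z|^{2n}$ for every characteristic root $z$. These roots are the solutions $z\ne1$ of
$$z^n\big(1+n(z-1)/t\big)=1.$$

The continuous map
$$\omega\mapsto2\pi i-\log\big(1+n(e^{\omega/n}-1)/t\big)$$
sends the disc $|\omega-2\pi i|\le1$ into the concentric disc of radius $C/t$. It therefore has a fixed point $\omega=2\pi i+O(1/t)$, and $z=e^{\omega/n}$ is a root. Moreover,
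$$|z|^{-2n}=\big|1+2\pi i/t+O(t^{-2})\big|^2=1+O(t^{-2}).$$
This proves the first claim, and also the second when $\alpha\le\kappa^{2/3}$. For larger $\alpha$ we use part (b), where $(e^r-1)/r\ge1+r/2$ gives $r\le4/\alpha$. ∎

## 6 Related work

Finito, the big data condition and the observations explained here are due to Defazio et al. (2014). The same update was developed as MISO by Mairal (2015). Theorem 2(a) adapts the argument of Defazio et al. that an index may remain unseen for a long time.

Several works analyse variance reduction without replacement. Ying et al. (2020) prove linear convergence of permuted SAGA. Mokhtari et al. (2018) treat a cyclic method of Finito type, and Huang et al. (2021) treat a damped Finito under several orderings. Both use steps of order $1/L$ in place of $1/s$, and need $O(\kappa)$ passes per digit. Malinovsky et al. (2023) obtain $O(\kappa)$ passes for permuted SVRG when $n\gtrsim\kappa$. Shamir (2016) obtains a fast rate for SVRG without replacement on least squares problems. None of these results establishes a speed-up over independent sampling.

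Such speed-ups are known for plain SGD, whose convergence is generally sublinear (Gürbüzbalaban et al., 2021; Liu, 2026). They are also known for coordinate descent on special families of quadratics (Lee & Wright, 2019). The slow oscillation in Theorem 2(c) is of the kind that Sun & Ye (2021) found for cyclic coordinate descent.

Lemma 1 combines the coupling of Nagaraj et al. (2019), the stability argument of Hardt et al. (2016), and the use of function values to bound stability, as in Lei & Ying (2020). Moreau envelopes serve as Lyapunov functions in Davis & Drusvyatskiy (2019). The exact rate comes from the further ingredients in Lemma 4 and Theorems 3–5.

## 7 Conclusion

We have determined the worst-case rate of permuted Finito and shown that it accounts for the observed factor of two. Two questions remain open. Our constant $\beta_0$ is not optimized and is far larger than the value $2$ used in practice. Also, at $\alpha=2$ and without a second derivative at the minimizer, we only locate the worst-case rate between $0.123$ and $0.18$.

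# Appendix

## A Basic convexity inequalities

The following hold for each $h_i$, and for $h$, when $\varepsilon\le1$.

**(B1)** $h_i(x)\le\langle h_i'(x),x\rangle$ and $\|h_i'(x)\|^2\le2\varepsilon n\,h_i(x)$.

**(B2)** $h_i(x')\le(1+\varepsilon)h_i(x)+n\|x'-x\|^2$.

**(B3)** The map $x\mapsto mx-h_i'(x)/n$ is $m$-Lipschitz.

(B1) is standard for a smooth convex function with minimum value $0$ at the origin. (B2) follows from the smoothness upper bound and the inequality $\|h_i'(x)\|\,\|x'-x\|\le\varepsilon h_i(x)+\frac n2\|x'-x\|^2$. (B3) holds because a gradient step of size at most $2/(\varepsilon n)$ is nonexpansive.

## B Lyapunov term bounds

*Proof of Lemma 3.* Square (1) and use (B1). For $\varepsilon\le\frac16$,
$$\|x_{k+1}\|^2+\frac{h_{\pi_k}(x_k)}n\le\Big(1+\frac Cn\Big)\|x_k\|^2+\frac Cn\|x_0\|^2+\frac{3\|\zeta_{\pi_k}\|^2}{n^2}-\frac{2m}n\langle\zeta_{\pi_k},x_k\rangle.$$
So $X_k=\|x_k\|^2+\frac1n\sum_{l<k}h_{\pi_l}(x_l)$ satisfies
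$$X_k\le C(\|x_0\|^2+\sigma^2)+\frac Cn\sum_{l<k}X_l+\frac Cn\Big|\sum_{l<k}\langle\zeta_{\pi_l},x_l\rangle\Big|.\tag{14}$$

Let $R=\max_k\|x_k\|_4$. Before step $l$ there are $j=n-l$ unused indices. Let $\bar\zeta_l$ and $V_l$ be the averages of $\zeta_i$ and $\|\zeta_i\|^2$ over them. We split the last sum in (14) into a martingale and a drift.

We have $EV_l=n\sigma^2$ and $V_l\le n^2\sigma^2/j$, so $\|V_l\|_2\le n\sigma^2\sqrt{n/j}$. The martingale $\sum_{l<k}\langle\zeta_{\pi_l}-\bar\zeta_l,x_l\rangle$ therefore has second moment at most
$$R^2\sum_l\|V_l\|_2\le2n^2\sigma^2R^2.$$

For the drift we use Hoeffding's (1963) comparison, whose proof applies equally to vectors: the expectation of a convex function of a sample sum is no larger without replacement than with replacement. It gives
$$E\|j\bar\zeta_l\|^4\le jn^3\sigma^4+3j^2n^2\sigma^4\le4jn^3\sigma^4.$$
Thus $\|\bar\zeta_l\|_4\le2\sigma(n/j)^{3/4}$, and $\sum_l\|\langle\bar\zeta_l,x_l\rangle\|_2\le Cn\sigma R$.

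Taking $L^2$ norms in (14) and applying Gronwall's inequality,
$$R^2\le\max_k\|X_k\|_2\le C(\|x_0\|^2+\sigma^2+\sigma R).$$
Hence $\max_k\|X_k\|_2\le C(\|x_0\|^2+\sigma^2)$. This bounds $R^2$ and $\bar\ell$. It also bounds $\sigma_+$, because
$$\sigma_+^2\le\frac2{n^2}\sum_{k<n}\|x_k\|^2+4\varepsilon X_n.$$
The mean pass is the special case $h_i=h$, $\zeta_i=0$, which gives the bounds on $y_k$ and $D$. ∎

*Proof of Lemma 4.* We have $v_0=0$ and $v_{k+1}=mv_k+G_k/n$. Since $x_0=(x_k+v_k)/q_k$,
$$2\langle x_0,v_n\rangle=\sum_{k=0}^{n-1}\frac{m^{n-1-k}}{q_k}\cdot\frac2n\langle G_k,x_k+v_k\rangle.$$
Into this we substitute
$$\frac2n\langle G_k,v_k\rangle=\frac1m\Big(\|v_{k+1}\|^2-m^2\|v_k\|^2-\frac{\|G_k\|^2}{n^2}\Big).$$
Because $m/q_k-1/q_{k-1}=1/(nq_kq_{k-1})$, the terms involving the $\|v_k\|^2$ sum to
$$\frac{\|v_n\|^2}{\rho_n}-\sum_{k=1}^n\frac{m^{n-1-k}\|v_k\|^2}{nq_kq_{k-1}}.$$
The result follows from $\|x_n\|^2-\rho_n^2\|x_0\|^2=\|v_n\|^2-2\rho_n\langle x_0,v_n\rangle$. ∎

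## C The two integrals

Substituting $x=e^{\theta t}$ and using partial fractions gives
$$J(\alpha,0)=\frac{\theta\,(\theta-2\log\rho(\alpha))}{1-c^2e^\theta}.$$
Thus $J(2.3,0)=1.966\ldots$. Since $q(t)$ increases with $\alpha$, the integral is no larger for any $\alpha\ge2.3$.

The same substitution gives
$$J(2,a)=\frac{2(1+a)}{4+2a-\sqrt e}\,\log\frac{(1+a)\sqrt e}{(2-\sqrt e)(2+a-\sqrt e)},$$
so $J(2,0.3)=1.971\ldots$.
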